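# The Li–Fang–Cao Conjugate Gradient Method Converges or Escapes to Infinity on Definable C¹ Functions, with Exact Conditions for Bounded Iterates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Fang and Cao proposed a conjugate gradient method and proved that $\liminf\|g_k\|=0$ when the level set is bounded, the gradient is Lipschitz continuous and the strong Wolfe parameter satisfies $\sigma<1/2$. We study the whole sequence of iterates of the same method, for every $\sigma<1$. If the objective is $C^1$ and definable in an o-minimal structure, for example a polynomial, then the iterates either tend to infinity in norm or converge with finite length to a stationary point. No bounded level set, Lipschitz condition, restart or angle condition is needed. This alternative fails for a real analytic function with unbounded level sets. For bounded iterates we find exact conditions. An inequality $\psi(f-f_*)\|\nabla f\|\ge c>0$, with $\psi$ nonincreasing and $\psi(t)\ge t^{-1/2}$, guarantees $g_k\to0$ exactly when $t\psi(t)\to0$ as $t\downarrow0$. It guarantees convergence of the iterates exactly when $\psi$ is integrable. A Denjoy–Carleman class with a strongly log-convex weight guarantees either conclusion exactly when it is quasianalytic. Necessity is shown by examples in two variables.

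**Keywords**: *unconstrained optimization, conjugate gradient method, strong Wolfe line search, convergence of iterates, o-minimal structure.*

## 1. Introduction

This paper concerns the unconstrained problem

$$\min f(x),\qquad x\in R^n, \tag{1}$$

where $f$ has a continuous gradient $g=\nabla f$. Conjugate gradient methods are attractive for large $n$ because they store only a few vectors. They take steps

$$x_{k+1}=x_k+\alpha_kd_k \tag{2}$$

along the directions

$$d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2), \tag{3}$$

where $g_k=g(x_k)$. Li, Fang and Cao [1] introduced a damped form of the Fletcher–Reeves parameter $\beta_k^{FR}=\|g_k\|^2/\|g_{k-1}\|^2$. Their main theorem gives $\liminf\|g_k\|=0$ for the strong Wolfe line search with $\sigma<1/2$, provided that the initial level set is bounded and $g$ is Lipschitz continuous near it.

Results of this kind go back to Al-Baali [2] and were extended by Gilbert and Nocedal [3] and Dai et al. [4]. The closest recent one is due to Lucambio Pérez and Prudente [5, Theorem 5.1]. It covers descent methods with $0\le\beta_k\le\beta_k^{FR}$ and strong Wolfe steps when $f$ is bounded below and $g$ is Lipschitz continuous. It therefore already extends the conclusion of [1] to $\sigma<1$ and to unbounded level sets. These theorems control only a subsequence of the gradients.

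For the whole sequence, Absil, Mahony and Andrews [6] proved that Wolfe iterates on an analytic function either tend to infinity or converge. Noll and Rondepierre [7] treated $C^1$ functions satisfying the Kurdyka–Łojasiewicz inequality [8]. These line search results need the angle between $d_k$ and $-g_k$ to stay away from $\pi/2$, and the method of [1] does not ensure this.

We prove the following for the unmodified method, with $f\in C^1$ and any $0<\delta<\sigma<1$.

- If $f$ is bounded below, then $\liminf(1+\|x_k\|)\|g_k\|=0$ (Theorem 2). This contains the main theorem of [1].
- If $f$ is definable, then either $\|x_k\|\to\infty$ or $\{x_k\}$ converges to a stationary point (Theorem 4). This is our main result. In contrast with [6], it is false for general analytic functions (Theorem 5(a)).
- For bounded iterates, we determine exactly which gradient inequalities and which Denjoy–Carleman classes, as defined in Section 3, guarantee $g_k\to0$ and which guarantee convergence of $\{x_k\}$ (Theorem 3, Corollary 1 and Theorem 5(b)–(d)).

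The length estimate follows the argument of Łojasiewicz as used in [6], and the rate calculation follows [9]. Lemma 2 adapts the curve argument of Kurdyka [8]; gradient inequalities weighted by $\|x\|$ appear in [10]. Prescribing the iterates and then interpolating an objective is the approach of Powell [11], used recently by Diao [12]. The additional difficulty in Theorem 4 is that $d_k$ remembers gradients from distant points, so the usual local trapping argument fails. We bound the inward motion of the iterates instead.

Section 2 gives the algorithm and its descent property, Section 3 the convergence theorems, and Section 4 the counterexamples.

## 2. Algorithm

The method of [1], with zero stopping tolerance, is as follows.

**Algorithm 1:**

Step 1. Choose $x_1\in R^n$, $0\le\lambda<\mu$ and $0<\delta<\sigma<1$. Put $k=1$.

Step 2. Stop if $g_k=0$.

Step 3. Form $d_k$ from (3) with

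$$\beta_k=\frac{(\mu-\lambda)\|g_k\|^2}{(1+\mu)\|g_{k-1}\|^2-\mu g_{k-1}^Td_{k-1}}. \tag{4}$$

Step 4. Take any $\alpha_k>0$ such that

$$f(x_k+\alpha_kd_k)\le f(x_k)+\delta\alpha_kg_k^Td_k, \tag{5}$$

$$|g(x_k+\alpha_kd_k)^Td_k|\le-\sigma g_k^Td_k. \tag{6}$$

Step 5. Update the point by (2), increase $k$ by one and return to Step 2.

If the algorithm stops, it has found a stationary point. We therefore consider only infinite sequences $\{x_k\}$, and call each of them a *run*. Put $u_0=0$, $u_k=d_k/\|g_k\|^2$ and $r_k=-g_k^Tu_k$. Then (3) and (4) become

$$u_k=-\frac{g_k}{\|g_k\|^2}+\theta_ku_{k-1},\qquad r_k=1-\theta_kg_k^Tu_{k-1},\qquad \theta_{k+1}=\frac{\mu-\lambda}{1+\mu+\mu r_k}, \tag{7}$$

with $\theta_1=0$. Write

$$\theta_{\min}=\frac{\mu-\lambda}{1+3\mu},\qquad q=\frac{\mu-\lambda}{1+\mu}<1.$$

The lower bound on $r_k$ below is implicit in the proof of [1, Theorem 1].

**Theorem 1** Every run satisfies

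$$1-\sigma\le r_k\le1+\sigma,\qquad \theta_{\min}\le\theta_{k+1}\le q\qquad(k\ge1). \tag{8}$$

**Proof** We have $r_1=1$. If the bounds on $r_k$ hold, then (7) gives the bounds on $\theta_{k+1}$ and also $\theta_{k+1}r_k<1$. By (6), $|g_{k+1}^Tu_k|\le\sigma r_k$. Hence $|r_{k+1}-1|\le\sigma\theta_{k+1}r_k\le\sigma$. ∎

## 3. Global Convergence

**Assumption A** The function $f$ is $C^1$ on $R^n$, and the values $f(x_k)$ of the run are bounded below.

By (5) and (8) the values decrease strictly. Under Assumption A we write

$$f_*=\lim f(x_k),\qquad e_k=f(x_k)-f_*>0,\qquad \Delta_k=e_k-e_{k+1},\qquad C=\frac1{\delta(1-\sigma)}.$$

From (7) and (8),

$$\|u_k\|\le q\|u_{k-1}\|+1/\|g_k\|. \tag{9}$$

We also use an elementary fact. If $a_k\ge0$ and $a_k\le qa_{k-1}+b_k$ for $k>k_0$, where $b_k$ is positive and nondecreasing, then

$$a_k\le a_{k_0}+\frac{b_k}{1-q}\qquad(k\ge k_0). \tag{10}$$

**Lemma 1** Under Assumption A,

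$$x_{k+1}-x_k=\tau_ku_k\quad\text{with}\quad0<\tau_k\le C\Delta_k, \tag{11}$$

$$\|g_{k+1}-g_k\|\,\|u_k\|\ge(1-\sigma)^2. \tag{12}$$

Moreover, $\{x_k\}$ and $\{u_k\}$ cannot both be bounded.

**Proof** With $\tau_k=\alpha_k\|g_k\|^2$, condition (5) reads $\Delta_k\ge\delta\tau_kr_k$, which gives (11). Condition (6) gives $(g_{k+1}-g_k)^Tu_k\ge(1-\sigma)r_k$, which gives (12).

If both sequences were bounded, then $x_{k+1}-x_k\to0$ by (11). Uniform continuity of $g$ on bounded sets would give $g_{k+1}-g_k\to0$, contradicting (12). ∎

**Theorem 2** Under Assumption A,

$$\liminf_{k\to\infty}\,(1+\|x_k\|)\|g_k\|=0.$$

**Proof** Otherwise there is $\varepsilon>0$ with $(1+\|x_k\|)\|g_k\|\ge\varepsilon$ for all $k$. Let $B_k=\max_{j\le k}(1+\|x_j\|)$. By (9)–(11),

$$\|u_k\|\le\frac{B_k}{(1-q)\varepsilon},\qquad B_{k+1}\le B_k\Big(1+\frac{C\Delta_k}{(1-q)\varepsilon}\Big).$$

Since $\sum\Delta_k<\infty$, both $B_k$ and $u_k$ are bounded. This contradicts Lemma 1. ∎

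A *gauge* is a nonincreasing function $\psi:(0,1]\to(0,\infty)$ with $\psi(t)\ge t^{-1/2}$. We say that $f$ satisfies $G(\psi)$ on a set $X$ at level $c$ if there are $K>0$ and $t_0\in(0,1]$ such that

$$K\,\psi(f(x)-c)\,\|g(x)\|\ge1\quad\text{whenever } x\in X,\ \ 0<f(x)-c\le t_0. \tag{13}$$

The bound $\psi\ge t^{-1/2}$ is a normalization. Replacing a nonincreasing $\psi$ by $\max\{\psi,t^{-1/2}\}$ preserves (13) and does not affect the conditions in (a) and (b) below. Integrable gauges correspond to the Kurdyka–Łojasiewicz inequality.

**Theorem 3** Let $f$ be $C^1$ and let $\{x_k\}$ be a bounded run. Suppose that $f$ satisfies $G(\psi)$ at level $f_*$ on a set containing the run.

(a) If $t\psi(t)\to0$ as $t\downarrow0$, then $g_k\to0$.

(b) If $\int_0^1\psi<\infty$, then $\sum\|x_{k+1}-x_k\|<\infty$ and $x_k$ converges to a stationary point $x_*$.

(c) Suppose that $g$ is locally Lipschitz and $\psi(t)=t^{-\nu}$. Then $\|x_k-x_*\|$ and $\|g_k\|$ tend to zero R-linearly if $\nu=1/2$, and are $O(k^{-(1-\nu)/(2\nu-1)})$ if $1/2<\nu<1$.

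**Proof** For large $k$ we have $1/\|g_k\|\le K\psi(e_k)$, and $\psi(e_k)\ge1$ is nondecreasing in $k$. By (9) and (10) there is $K_1$ such that

$$\|u_k\|\le K_1\psi(e_k)\quad\text{for all large }k. \tag{14}$$

(a) Fix $\varepsilon>0$ and consider a large $k$ with $\|g_k\|>\varepsilon$. By Theorem 2 there is a first index $m>k$ with $\|g_m\|\le\varepsilon$. For $k\le j<m$, (9) gives $\|u_j\|\le\|u_k\|+1/((1-q)\varepsilon)$. Summing (11), we obtain

$$\|x_m-x_k\|\le Ce_k\Big(K_1\psi(e_k)+\frac1{(1-q)\varepsilon}\Big).$$

The right side tends to zero as $k\to\infty$. Uniform continuity of $g$ on bounded sets now gives $\limsup\|g_k\|\le\varepsilon$, and $\varepsilon$ was arbitrary.

(b) By (11), (14) and the monotonicity of $\psi$, for large $k$,

$$\sum_{j\ge k}\|x_{j+1}-x_j\|\le CK_1\sum_{j\ge k}\psi(e_j)\Delta_j\le CK_1\int_0^{e_k}\psi(t)\,dt. \tag{15}$$

So the run converges, and its limit is stationary by Theorem 2.

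(c) Let $L$ be a Lipschitz constant of $g$ on a closed ball containing the run. By (11) and (12), $(1-\sigma)^2\le LC\Delta_k\|u_k\|^2$. Thus (14) gives $\Delta_k\ge c_1e_k^{2\nu}$ for some $c_1>0$ and all large $k$.

If $\nu=1/2$, then $e_{k+1}\le(1-c_1)e_k$. If $\nu>1/2$, then

$$e_{k+1}^{1-2\nu}-e_k^{1-2\nu}\ge(2\nu-1)e_k^{-2\nu}\Delta_k\ge(2\nu-1)c_1,$$

so $e_k=O(k^{-1/(2\nu-1)})$. In both cases (15) gives $\|g_k\|\le L\|x_k-x_*\|=O(e_k^{1-\nu})$. ∎

We now remove the boundedness of the run. *Definable* means definable in an o-minimal expansion of the real field. Semialgebraic functions are examples, as are functions composed from them with $\exp$ and $\log$. We use three standard facts [13]:

- A definable subset of $R$ is a finite union of points and intervals.
- A definable function on $(0,t_1)$ is $C^1$ and monotone on some $(0,t_0]$.
- A definable family of nonempty sets has a definable selection.

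**Lemma 2** Let $f$ be $C^1$ and definable, let $c$ be real and let $b>0$. Put

$$E=\{x:\ \|x\|\le b\ \text{ or }\ x^Tg(x)\ge0\}.$$

Then there are an integrable gauge $\psi$ and $t_0\in(0,1]$ such that

$$\psi(f(x)-c)\,(1+\|x\|)\,\|g(x)\|\ge1\quad\text{whenever }x\in E,\ \ 0<f(x)-c\le t_0. \tag{16}$$

**Proof** The sets $E_t=\{x\in E:f(x)=c+t\}$ are either empty for all small $t>0$ or nonempty for all small $t>0$. Only the second case needs proof. Let

$$m(t)=\inf_{x\in E_t}(1+\|x\|)\|g(x)\|.$$

Select definably $x(t)\in E_t$ with $(1+\|x(t)\|)\|g(x(t))\|\le m(t)+t$. For small $t$, the components and the norm of $x(t)$ are $C^1$ and monotone. Differentiating $f(x(t))=c+t$ gives $g(x(t))^Tx'(t)=1$.

If $x(t)$ is bounded as $t\downarrow0$, then $1\le(m(t)+t)\|x'(t)\|$. Here $\|x'\|$ is integrable near $0$, because the components of $x$ are bounded and monotone.

Otherwise write $x=\rho\omega$ with $\rho=\|x\|$. For small $t$ we have $\rho'\le0$ and $\rho>b$. The definition of $E$ then gives $g^T\omega\ge0$, and so

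$$1=\rho'g^T\omega+\rho g^T\omega'\le\rho\|g\|\,\|\omega'\|\le(m(t)+t)\|\omega'(t)\|.$$

The components of $\omega$ are bounded and monotone near $0$, so $\|\omega'\|$ is integrable there.

In both cases $1/(m(t)+t)$ is integrable near $0$. Hence $m(t)\le t$ cannot hold for all small $t$, and by o-minimality $m(t)>t$ for all small $t$. It follows that $1/m(t)\le2/(m(t)+t)$ is integrable near $0$.

The function $\psi=\max\{1/m,t^{-1/2}\}$ is definable and tends to infinity as $t\downarrow0$, so it is nonincreasing on some $(0,t_0]$. Extending it by the constant $\psi(t_0)$ gives the required gauge. ∎

The restriction to $E$ is needed: for $f(x)=1/(1+x^2)$ and $c=0$, no integrable gauge satisfies (16) on the whole line. However, $E$ contains every point at which $-g$ points inward, and the next proof needs the inequality at infinity only at such points.

**Theorem 4** Let $f:R^n\to R$ be $C^1$ and definable. Then every run of Algorithm 1 satisfies one of the following:

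(i) $\|x_k\|\to\infty$;

(ii) $\sum\|x_{k+1}-x_k\|<\infty$, and $x_k$ converges to a stationary point.

**Proof** If $f(x_k)\to-\infty$, then (i) holds by continuity. So let Assumption A hold, and apply Lemma 2 with $c=f_*$. If the run is bounded, take $b>\sup\|x_k\|$. Then (16) gives (13) on the ball of radius $b$, and Theorem 3(b) gives (ii).

Suppose that the run is unbounded, and take $b=1$. Define

$$N_k=1+\|x_k\|^2,\qquad \bar N_k=\max_{j\le k}N_j,\qquad h_k=\max\{0,-x_k^Tu_k\}.$$

For large $k$ we have

$$\frac{x_k^Tg_k}{\|g_k\|^2}\le2\bar N_k\psi(e_k). \tag{17}$$

This is trivial if $x_k^Tg_k<0$. Otherwise $x_k\in E$, and (16) bounds the left side by $\|x_k\|(1+\|x_k\|)\psi(e_k)$.

By (11),

$$x_k^Tu_{k-1}=x_{k-1}^Tu_{k-1}+\tau_{k-1}\|u_{k-1}\|^2\ge-h_{k-1}.$$

Take the inner product of the first equation in (7) with $-x_k$. Since $0\le\theta_k\le q$, the last two inequalities give

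$$h_k\le qh_{k-1}+2\bar N_k\psi(e_k)$$

for large $k$. The sequence $\bar N_k\psi(e_k)\ge1$ is nondecreasing. So (10) gives a constant $K_2$ with $h_k\le K_2\bar N_k\psi(e_k)$ for large $k$. Using (11) again,

$$N_{k+1}\ge N_k-2\tau_kh_k\ge N_k-2CK_2\bar N_k\psi(e_k)\Delta_k. \tag{18}$$

For each $k$ choose $m=m(k)\le k$ with $N_m=\bar N_k$. Since the run is unbounded, $\bar N_k\to\infty$ and $m(k)\to\infty$. Summing (18) from $m$ to $k-1$ gives, for large $k$,

$$N_k\ge\bar N_k\Big(1-2CK_2\int_0^{e_m}\psi(t)\,dt\Big).$$

The integral tends to zero, so $N_k\to\infty$. This is (i). ∎

Next let $m_0=1\le m_1\le\cdots$ be a log-convex sequence, and put $M_j=j!\,m_j$. Such a weight $M$ is called strongly log-convex. The *Denjoy–Carleman class* $C^M$ consists of the smooth functions that satisfy $|\partial^\gamma f|\le A^{|\gamma|+1}M_{|\gamma|}$ for all multi-indices $\gamma$ on each compact set, with $A$ depending on $f$ and the set.

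The class is an algebra containing the real analytic functions, which form the case $m_j=1$. It is *quasianalytic* if $\sum M_j/M_{j+1}=\infty$.

**Corollary 1** If $C^M$ is quasianalytic and $f\in C^M$, then every bounded run has finite length and converges to a stationary point.

**Proof** Rolin, Speissegger and Wilkie [14] proved that, for such a weight, the restrictions of $C^M$ functions to compact cubes are definable in an o-minimal structure. Multiply $f$ by a compactly supported semialgebraic $C^1$ function that equals one on an open ball containing the run. The product is $C^1$ and definable, and the given sequence is also a run for it. Theorem 4 applies. ∎

**Remark** This section uses only $0\le\theta_k\le q<1$, a positive lower bound on $r_k$, condition (5), and $g_{k+1}^Td_k\ge\sigma g_k^Td_k$. Its results therefore hold, with other constants, for every method with $0\le\beta_k\le q\beta_k^{FR}$, sufficient descent and standard Wolfe steps.

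## 4. Counterexamples

In this section $n=2$ and $x=(\xi,\eta)$. A function is *coercive* if it tends to $+\infty$ as $\|x\|\to\infty$.

**Theorem 5** Fix any $0\le\lambda<\mu$ and $0<\delta<\sigma<1$. In each case below there are a function $f$ with globally Lipschitz gradient and a run of Algorithm 1 with the stated properties.

(a) The function $f$ is real analytic and bounded. The run has exactly one accumulation point, and this point is not stationary.

(b) Given a class $C^M$ that is not quasianalytic, $f$ is coercive, $f\in C^M$, and $\limsup\|g_k\|=1$.

(c) Given a gauge with $\limsup_{t\downarrow0}t\psi(t)>0$, $f$ is coercive, satisfies $G(\psi)$ on $R^2$ at level $f_*$, and $\limsup\|g_k\|=1$.

(d) Given a gauge with $\int_0^1\psi=\infty$, $f$ is coercive, satisfies $G(\psi)$ on $R^2$ at level $f_*$, and the run does not converge.

The proof needs three lemmas. We first prescribe points, values and gradients, and then interpolate them.

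**Lemma 3** Let points $x_k$, numbers $f_k$ and nonzero vectors $g_k$ be given, and compute $u_k$ by (7). Suppose that, for every $k$, $x_{k+1}-x_k$ is a positive multiple of $u_k$ and

$$|g_{k+1}^Tu_k|\le\sigma(1-\sigma), \tag{19}$$

$$\|u_k\|(f_k-f_{k+1})\ge2\|x_{k+1}-x_k\|. \tag{20}$$

Then $\{x_k\}$ is a run for every $C^1$ function with $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$.

**Proof** By induction, (7) and (19) give (8), so the recursion is well defined. Then (19) gives $|g_{k+1}^Tu_k|\le\sigma r_k$, which is (6). Since $\delta r_k\le2$, (20) gives

$$-\delta g_k^T(x_{k+1}-x_k)=\frac{\delta r_k\|x_{k+1}-x_k\|}{\|u_k\|}\le f_k-f_{k+1},$$

which is (5). ∎

Put $\Lambda=1+1/(\sigma(1-\sigma))\ge5$. Suppose that $g_1,\dots,g_{k-1}$ have been chosen subject to (19), and let $u\ne0$ satisfy $\|u\|\ge\Lambda\|u_{k-1}\|$. The choice

$$g_k=-\frac{u-\theta_ku_{k-1}}{\|u-\theta_ku_{k-1}\|^2}$$

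gives

$$u_k=u,\qquad \frac1{2\|u\|}\le\|g_k\|\le\frac2{\|u\|},\qquad |g_k^Tu_{k-1}|\le\frac1{\Lambda-1}=\sigma(1-\sigma). \tag{21}$$

We call this choice *steering to $u$*. Also put $\Gamma=8/\theta_{\min}$ and $\kappa=1/(2\max\{\Gamma,\Lambda\})\le1/16$.

**Lemma 4** Let $(-1)^j\xi_j\ge1$, and let $D_j\ge|\xi_j|+|\xi_{j+1}|+1$ be nondecreasing. Let $0<t_1\le\kappa$ and $0<t_{j+1}\le\kappa t_j$. Then there are points $z_j=(\xi_j,\eta_j)$ and vectors $p_j$ such that

$$\kappa t_j/D_j\le\|p_j\|\le t_j\ \text{ for all }j,\qquad \eta_j,\eta_{j+1}\in(0,t_j]\ \text{ for odd }j,$$

and the following holds. If $f\in C^1$ satisfies

$$f(z_j)=t_j,\quad\nabla f(z_j)=p_j,\qquad f(0,\eta)=\sin\eta,\quad\nabla f(0,\eta)=(0,\cos\eta)\quad(0\le\eta\le\kappa), \tag{22}$$

then $z_1,w_1,z_2,z_3,w_3,z_4,\dots$ is a run, where $w_j=(0,\eta_j)$ for odd $j$. This run has $f_*=0$ and $\limsup\|g_k\|=1$, and it accumulates at the nonstationary point $0$.

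**Proof** Let $U_j=\Gamma D_j/t_j$, so that $U_{j+1}\ge2\Lambda U_j$. For odd $j$ put $\eta_j=\arcsin(t_j/2)\in[t_j/2,t_j]$. For $j=1,3,5,\dots$ in turn, make three choices.

1. At $z_j$, steer to $(U_j,0)$. This vector points to $w_j$.

2. At $w_j$, use the gradient $(0,\cos\eta_j)$. It is orthogonal to $(U_j,0)$, so (19) holds. The new vector is $u=(\theta U_j,-1/\cos\eta_j)$ with $\theta\in[\theta_{\min},q]$, and $8D_j/t_j\le\|u\|\le2U_j$. Its ray meets the line $\xi=\xi_{j+1}$ at height
$$\eta_{j+1}=\eta_j-\frac{\xi_{j+1}}{\theta U_j\cos\eta_j}\in[t_j/4,\,t_j].$$
This defines $z_{j+1}$.

3. At $z_{j+1}$, steer to the vector of length $U_{j+1}$ that points to $z_{j+2}$.

Each steering is allowed because $U_{j+1}\ge2\Lambda U_j$. Let $p_j$ be the gradient chosen at $z_j$. Its bounds follow from (21).

It remains to check (20). A step from $z_j$ or $w_j$ has length at most $D_j$. From $z_j$ the value falls by at least $t_j/2$, and $U_jt_j/2\ge2D_j$. From $w_j$ it falls by $t_j/2-t_{j+1}\ge t_j/4$, and $(8D_j/t_j)(t_j/4)=2D_j$. So Lemma 3 applies. ∎

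The next lemma interpolates small gradients while keeping a lower bound on the gradient nearby.

**Lemma 5** There is an absolute constant $\varepsilon_0>0$ with the following property. Let $0<t_1\le1/8$ and $0<t_{j+1}\le t_j/8$. Let $z_j=(s_j(2+\sqrt{t_j}),\eta_j)$, where $s_j=\pm1$ and $|\eta_j|\le1$. Suppose that vectors $p_j$ and a gauge $\psi$ satisfy

$$\|p_j\|\le\varepsilon_0\sqrt{t_j},\qquad \inf_j\psi(2t_j)\|p_j\|>0. \tag{23}$$

Then some coercive $f$ with globally Lipschitz gradient satisfies (22), and satisfies $G(\psi)$ on $R^2$ at level $0$.

**Proof** (1) *A local model.* Take a smooth nondecreasing $\zeta$ with $\zeta(s)=s$ for $s\le1/4$ and $\zeta(s)=1$ for $s\ge1$. Take a smooth radial $\chi:R^2\to[0,1]$ that equals $1$ for $\|X\|\le1/2$ and $0$ for $\|X\|\ge1$. For a vector $p$ with $0<\varepsilon=\|p\|\le\varepsilon_0\le1$, put

$$Q(X)=X_1\zeta(\|X\|^2)+\varepsilon X_2\chi(X).$$

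For $\|X\|\le1/2$,

$$\partial_1Q+\partial_2Q=2X_1^2+(X_1+X_2)^2+\varepsilon\ge\varepsilon.$$

For $\|X\|\ge1/2$, we have $\partial_1Q\ge1/4-\varepsilon\max\|\nabla\chi\|\ge\varepsilon$ if $\varepsilon_0$ is small enough. Hence $\|\nabla Q\|\ge\varepsilon/\sqrt2$ everywhere. Also $\nabla Q(0)=(0,\varepsilon)$.

Let $T$ rotate each point $X$ about the origin through the angle $\varphi\chi(X)$, where $|\varphi|\le\pi$. Its inverse is obtained by changing the sign of $\varphi$. The first and second derivatives of $T$ and $T^{-1}$ are bounded uniformly in $\varphi$. Choose $\varphi$ so that $P=Q\circ T$ has $\nabla P(0)=p$. Then

$$P(0)=0,\qquad P(X)=X_1\ \text{ for }\|X\|\ge1,\qquad \|\nabla P\|\ge c_0\|p\|,$$

where $c_0>0$ is absolute. On the unit disc $|P|\le2$, and the first and second derivatives of $P$ are bounded independently of $p$.

(2) *A base function.* Let $y=(0,1/2)$. Choose a smooth $h$, supported in $(-2,2)^2$, that equals $\sin(1/2-\|x-y\|)$ on the annulus $1/4\le\|x-y\|\le3/4$. We require $h\ge1/5$ for $\|x-y\|\le1/4$ and $h\le0$ for $\|x-y\|\ge3/4$. With $s_+=\max\{s,0\}$, put

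$$F(x)=h(x)+(|\xi|-2)_+^2+(|\eta|-2)_+^2.$$

This function is coercive, has a Lipschitz gradient, and meets the conditions of (22) on the $\eta$-axis. Where $0<F\le1/8$, we have $\|\nabla F\|\ge1/2$ inside the square $[-2,2]^2$ and $\|\nabla F\|=2\sqrt F$ outside it. So $F$ satisfies $G(\psi)$ at level $0$.

(3) *Interpolation.* Put $a_j=\sqrt{t_j}$ and $\rho_j=a_j/10$. The closed discs $B_j$ with centres $z_j$ and radii $\rho_j$ are disjoint, and $F=(|\xi|-2)^2$ near each of them. Let $P_j$ be the local model for the vector $s_jp_j/(2a_j)$. Define

$$f(x)=\Big[a_j+\rho_jP_j\big(s_j(x-z_j)/\rho_j\big)\Big]^2\quad\text{on }B_j,$$

and $f=F$ elsewhere.

The displayed formula agrees with $F$ just outside $B_j$. Thus $f-F$ is a sum of smooth functions with disjoint supports, $C^1$ norms $O(a_j)$ and uniformly bounded Hessians. The partial sums converge in $C^1$, and their gradients have a common Lipschitz constant. So $f$ is coercive, has a Lipschitz gradient, and satisfies (22).

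On $B_j$ the bracket lies in $[0.8a_j,1.2a_j]$. Hence $0<f\le2t_j$ and $\|\nabla f\|\ge0.8c_0\|p_j\|$ there, and

$$\psi(f)\|\nabla f\|\ge0.8c_0\,\psi(2t_j)\|p_j\|.$$

With (23) and part (2), this proves $G(\psi)$. ∎

**Proof of Theorem 5** (a) Apply Lemma 4 with $\xi_j=(-1)^jj$, $D_j=2j+2$ and $t_j=\kappa^j$. The entire function $S(\xi)=(\sin(\pi\xi)/(\pi\xi))^2$ has $S(0)=1$, $S'(0)=0$, and double zeros at all other integers. Writing $p_j=(p_{j1},p_{j2})$, put

$$f(\xi,\eta)=S(\xi)\sin\eta+\sum_{j\ge1}S(\xi-\xi_j)\big[t_j+p_{j1}(\xi-\xi_j)+p_{j2}\sin(\eta-\eta_j)\big].$$

The functions $S(\xi)$, $\xi S(\xi)$ and $\sin\eta$ are bounded for $|\mathrm{Im}\,\xi|\le1$, $|\mathrm{Im}\,\eta|\le1$. Since $\|p_j\|\le t_j$ and $\sum t_j<\infty$, the series converges uniformly there. So $f$ is real analytic and bounded, and its Hessian is bounded on $R^2$ by Cauchy's estimates.

The function satisfies (22). Since $\|z_j\|\to\infty$ and $w_j\to0$, the origin is the only accumulation point of the run.

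(b) We use the following result [15, Theorem 1.3.5]. If $a_0\ge a_1\ge\cdots>0$ is summable, there is a smooth $v\ge0$ of integral one, supported in $[0,\sum a_i]$, with $|v^{(l)}|\le2^l/(a_0\cdots a_l)$.

Take $a_0=\varepsilon$ and $a_i=\min\{\varepsilon,M_{i-1}/M_i\}$. Then $\sum a_i\to0$ as $\varepsilon\to0$. Also $a_i=M_{i-1}/M_i$ for large $i$, so $|v^{(l)}|\le A_\varepsilon2^lM_l$.

Convolve $v$ with indicators of intervals and take products in the two variables, using $M_iM_l\le M_{i+l}$. For any closed square inside an open square, both with sides parallel to the axes, this gives a cutoff $\chi$ equal to one on the first and supported in the second. It satisfies $|\partial^\gamma\chi|\le A2^{|\gamma|}M_{|\gamma|}$, with $A$ depending on the squares. Hence $\chi$, $\xi\chi$ and $\eta\chi$ are finite in the norm

$$\|h\|_*=\sup_{\gamma,x}\frac{|\partial^\gamma h(x)|}{3^{|\gamma|}M_{|\gamma|}}.$$

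Let $\xi_j=(-1)^j(2+2^{-j})$ and $D_j=7$. Choose such cutoffs $\chi_j$ with disjoint supports in $\{2<|\xi|<3,\ |\eta|<1\}$, where $\chi_j=1$ on a square with centre $(\xi_j,0)$ and half side $\rho_j>0$. Choose $t_j$ as in Lemma 4 and so small that

$$t_j<\min\{\rho_j,\rho_{j+1}\},\qquad t_j\big(\|\chi_j\|_*+\|\xi\chi_j\|_*+\|\eta\chi_j\|_*\big)\le2^{-j}.$$

Lemma 4 supplies $z_j$ and $p_j$, and $\chi_j=1$ near $z_j$. Take two more cutoffs: $\chi_0$ equals one on $[-1,1]^2$ and is supported in $(-2,2)^2$, and $\chi_\infty$ equals one on $[-4,4]^2$. Put

$$f=\chi_0\sin\eta+(1-\chi_\infty)\|x\|^2+\sum_{j\ge1}\chi_j\,\big[t_j+p_j^T(x-z_j)\big].$$

The coefficients of the $j$th affine function are at most $5t_j$ in absolute value, so the series converges in $\|\cdot\|_*$. Thus $f\in C^M$, and $f$ satisfies (22). Since $f=\|x\|^2$ outside a compact set, it is coercive and has a Lipschitz gradient.

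(c) By the hypothesis on $\psi$, we can choose $t_j$ with

$$t_1\le\min\{\kappa,\varepsilon_0^2\},\qquad t_{j+1}\le\kappa t_j,\qquad \inf_jt_j\psi(2t_j)>0.$$

Apply Lemma 4 with $\xi_j=(-1)^j(2+\sqrt{t_j})$ and $D_j=7$. Then $\kappa t_j/7\le\|p_j\|\le t_j$, so (23) holds. Lemma 5 provides $f$.

(d) The run in (c) does not converge, so we may assume that $t\psi(t)\to0$. Put $H=\max\{8,2/\varepsilon_0\}$. We first find $t_k\le1/8$ such that, with $U_k=\psi(2t_k)$,

$$t_{k+1}\le\frac{t_k}8,\qquad U_{k+1}\ge\Lambda U_k,\qquad \frac H{\sqrt{t_k}}\le U_k\le\frac1{t_k},\qquad \sum t_kU_k=\infty. \tag{24}$$

Let $y_i=8^{-i}$ and $\psi_i=\psi(2y_i)$ for $i\ge1$. Since $\psi$ is monotone and not integrable, $\sum y_i\psi_i=\infty$. Discard the finitely many $i$ with $y_i\psi_i>1$. Discard also those with $\psi_i<H/\sqrt{y_i}$, which contribute at most $H\sum\sqrt{y_i}<\infty$.

Group the remaining indices by the integer $l$ for which $\Lambda^l\le\psi_i<\Lambda^{l+1}$. The sum over a group is at most $2\Lambda$ times its first term, so the first terms alone have a divergent sum. This remains true either for the groups with even $l$ or for those with odd $l$. The corresponding numbers $y_i$, in decreasing order, satisfy (24).

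Now put $b_k=t_kU_k/8\le1/8$, $\eta_1=0$ and $\eta_{k+1}=\eta_k\pm b_k$. Use the plus sign until $\eta_k\ge1/2$, then the minus sign until $\eta_k\le-1/2$, and so on. Then $|\eta_k|\le1$, and both thresholds are reached infinitely often because $\sum b_k=\infty$.

Let $x_k=(2+\sqrt{t_k},\eta_k)$ and $f_k=t_k$. At each $x_k$, steer to the vector of length $U_k$ that points to $x_{k+1}$. By (24),

$$2\|x_{k+1}-x_k\|\le2(\sqrt{t_k}+b_k)\le\frac{t_kU_k}2\le U_k(t_k-t_{k+1}),$$

so (20) holds. By (21), condition (19) holds, $\|g_k\|\le2/U_k\le\varepsilon_0\sqrt{t_k}$, and $\psi(2t_k)\|g_k\|\ge1/2$. Lemma 5, with $z_k=x_k$ and $p_k=g_k$, provides $f$. By Lemma 3, the nonconvergent sequence $\{x_k\}$ is a run for it. ∎

The functions in (b)–(d) satisfy the hypotheses of [1]. So the lower limit in the main theorem of [1] cannot be replaced by a limit without a further assumption, however small $\sigma$ is. Table 1 collects the exact conditions given by Theorem 3, Corollary 1 and Theorem 5.

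**Table 1.** Conditions under which a conclusion holds for all bounded runs on all objectives of a class

| Class of objectives | $g_k\to0$ if and only if | $x_k$ converges if and only if |
|---|---|---|
| $C^1$ with $G(\psi)$ at level $f_*$, with or without a Lipschitz gradient | $t\psi(t)\to0$ | $\int_0^1\psi<\infty$ |
| $C^M$ with strongly log-convex weight | $C^M$ is quasianalytic | $C^M$ is quasianalytic |

The two conditions in the first row differ, as $\psi(t)=2/(t(1-\ln t))$ shows. Necessity refers to a guarantee over the whole class and over all steps allowed by (5) and (6). It is not a claim about an individual objective or a particular line search routine.

## References

[1] Li C, Fang L, Cao X. Global convergence of a kind of conjugate gradient method. *TELKOMNIKA.* 2013; 11(1):544-549.

[2] Al-Baali M. Descent property and global convergence of the Fletcher-Reeves method with inexact line search. *IMA Journal of Numerical Analysis.* 1985; 5(1):121-124.

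[3] Gilbert J C, Nocedal J. Global convergence properties of conjugate gradient methods for optimization. *SIAM Journal on Optimization.* 1992; 2(1):21-42.

[4] Dai Y H, Han J, Liu G, Sun D, Yin H, Yuan Y. Convergence properties of nonlinear conjugate gradient methods. *SIAM Journal on Optimization.* 1999; 10(2):345-358.

[5] Lucambio Pérez L R, Prudente L F. On the Fletcher-Reeves and Dai-Yuan conjugate gradient methods for vector optimization. arXiv:2611.37617, 2026.

[6] Absil P A, Mahony R, Andrews B. Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization.* 2005; 16(2):531-547.

[7] Noll D, Rondepierre A. Convergence of linesearch and trust-region methods using the Kurdyka-Łojasiewicz inequality. In: *Computational and Analytical Mathematics.* New York: Springer. 2013.

[8] Kurdyka K. On gradients of functions definable in o-minimal structures. *Annales de l'Institut Fourier.* 1998; 48(3):769-783.

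[9] Attouch H, Bolte J. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Mathematical Programming.* 2009; 116:5-16.

[10] D'Acunto D, Grandjean V. On gradient at infinity of semialgebraic functions. *Annales Polonici Mathematici.* 2005; 87:39-49.

[11] Powell M J D. Nonconvex minimization calculations and the conjugate gradient method. *Lecture Notes in Mathematics.* 1984; 1066:122-141.

[12] Diao R. Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants. arXiv:2609.09686, 2026.

[13] van den Dries L. *Tame Topology and O-minimal Structures.* Cambridge: Cambridge University Press. 1998.

[14] Rolin J P, Speissegger P, Wilkie A J. Quasianalytic Denjoy-Carleman classes and o-minimality. *Journal of the American Mathematical Society.* 2003; 16(4):751-777.

[15] Hörmander L. *The Analysis of Linear Partial Differential Operators I.* Second edition. Berlin: Springer. 1990.
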